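\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of value existence for dissipative zero-sum ergodic stochastic differential games under the Isaacs condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In this paper we give a short proof of a theorem of Li, Li, Li and Zhao on zero-sum stochastic differential games with a long-run average payoff. The control sets are compact, the coefficients are continuous and Lipschitz in the state, and the dynamics is dissipative and possibly degenerate. We first obtain an additive eigenfunction of a one-step operator from Schauder's theorem. As the step tends to zero, the eigenvalue converges to the constant of the ergodic Hamilton-Jacobi-Bellman-Isaacs equation. We then read off nearly optimal strategies from the eigenfunction by a telescoping sum. This identifies the upper and lower values, and shows that they agree under the Isaacs condition. No theorem on finite horizon or discounted games is used, and the diffusion coefficient need not be bounded.

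\section{Introduction}

In a stochastic differential game (SDG) with ergodic payoff, two players compete over the long-run average of a running cost. When the dynamics forgets its starting point, one expects the value to be a constant, determined by an ergodic Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. If the diffusion degenerates, the solution of this equation may be merely Lipschitz, so that It\^o's formula cannot be used to turn it into strategies.

The state of the game studied here solves
\begin{equation}\label{sde}
dX_s=b(X_s,u_s,v_s)\,ds+\sigma(X_s,u_s,v_s)\,dB_s,\qquad X_0=x\in\R^n .
\end{equation}
Player 1 chooses $u$ to minimize, and Player 2 chooses $v$ to maximize, the large time limit of
\begin{equation}\label{payoff}
J(T,x,u,v)=\frac1T\,E\Big[\int_0^T f(X_s,u_s,v_s)\,ds\Big].
\end{equation}
The question is whether the upper and lower values $\rho^+(x)$ and $\rho^-(x)$, defined in \eqref{values}, equal one and the same constant.

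On a finite horizon, the existence of a value under the Isaacs condition is due to Fleming and Souganidis \cite{FS}. Other approaches were developed by Buckdahn, Li \cite{BL} and S\^irbu \cite{Si}, and \'Swi\k{e}ch \cite{Sw} treated discounted games by regularizing viscosity solutions. Ergodic games with non-degenerate diffusion were studied by Borkar, Ghosh \cite{BG}, Alvarez, Bardi \cite{AB} and Arapostathis, Borkar, Kumar \cite{ABK}.

For dissipative dynamics with a bounded, possibly degenerate $\sigma$, the existence of the value under the Isaacs condition is the main result of Li, Li, Li and Zhao \cite[Theorems 4.1 and 4.2]{LLLZ}. They start from the characterization of discounted values as viscosity solutions and let the discount vanish. They then prove a verification theorem for smooth solutions and extend it to Lipschitz ones along the lines of \cite{Sw}. The extension uses sup- and inf-convolutions, mollification, an auxiliary non-degenerate process, a bound on its density, and an estimate of the time spent in an exceptional set.

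We take the strategies from a different function, which needs no regularization. Let $S_h\phi(x)$ be the amount that Player 2 can secure during one period of length $h$, starting at $x$ and with terminal reward $\phi$. By dissipativity, $S_h$ preserves a Lipschitz bound that does not depend on $h$, and so the equation
\[
S_hw_h=w_h+h\rho_h
\]
has a solution. Summing this equation along a trajectory shows that Player 2 secures $\rho_h-O(h)$ per unit time. The HJBI equation is needed only to identify the limit of $\rho_h$.

Most of the ingredients are known. Discretizing time for one player goes back to Nisio \cite{N} and to \cite{FS}. Sampled feedback strategies and counter-strategies come from Krasovskii, Subbotin \cite{KS}, and were used for SDGs by Fleming, Hern\'andez-Hern\'andez \cite{FH} and in \cite{Si}. The work closest to ours in method is \cite{Si}, whose asymptotic subsolutions satisfy an almost sure one-step inequality which is then summed over a finite horizon. We build such an inequality into the definition of $S_h$. The passage from an additive eigenvector to the long-run value is classical in discrete time (see Hochart \cite[Proposition 2.2]{H}), and the fixed point argument is familiar from weak KAM theory \cite{F}. The limit $h\to0$ follows Barles, Souganidis \cite{BS}.

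The contribution of this paper is to combine these ideas into a direct proof, with the following features.

\smallskip
\noindent 1) One construction gives both the existence theorem for the ergodic HJBI equations and the strategies. Theorems 3.1, 4.1 and 4.2 below contain the theorems with the same numbers in \cite{LLLZ}, for the same controls and strategies.

\noindent 2) Besides It\^o calculus and the Arzel\`a-Ascoli theorem, we quote only Schauder's theorem and the Crandall-Ishii lemma. The latter is the usual tool for uniqueness of viscosity solutions, which \cite{LLLZ} takes as given for the discounted equation. We use no dynamic programming principle, Markov property or measurable selection theorem.

\noindent 3) We assume only (H1)-(H3) below. The boundedness of $\sigma$, which is assumption (H4) of \cite{LLLZ}, is not needed.

\smallskip
Section 2 describes the game. Section 3 constructs $(\rho_h,w_h)$ and solves the ergodic HJBI equations. Section 4 constructs the strategies and proves that the value exists.

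\section{Formulation of the game}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,P)$, let $(\mathcal F_t)_{t\ge0}$ be its completed filtration, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. Given nonempty compact metric spaces $U$ and $V$, let $\mathcal U$ and $\mathcal V$ be the sets of progressively measurable processes with values in $U$ and $V$. Equalities between controls are understood $ds\,dP$-a.e. We often write $a$ for a pair $(u,v)$, and we put $\|\sigma\|^2=\tr(\sigma\sigma^*)$.

The coefficients $b$, $\sigma$, $f$ are defined on $\R^n\times U\times V$ and take values in $\R^n$, $\R^{n\times d}$, $\R$. The following assumptions, for all $x,y\in\R^n$ and $a\in U\times V$, are in force throughout.
\begin{description}
\item[(H1)] The maps $b(x,\cdot)$, $\sigma(x,\cdot)$, $f(x,\cdot)$ are continuous.
\item[(H2)] The maps $b(\cdot,a)$, $\sigma(\cdot,a)$, $f(\cdot,a)$ are Lipschitz, with constants $C_b$, $C_\sigma$, $C_f$ independent of $a$.
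\item[(H3)] $2\langle x-y,b(x,a)-b(y,a)\rangle\le-K|x-y|^2$, with a constant $K>C_\sigma^2$.
\end{description}
Set
\[
c=\tfrac12(K-C_\sigma^2),\qquad L=C_f/c .
\]
The letter $C$ denotes constants that depend only on the coefficients, and any further dependence is shown by subscripts. The coefficients grow at most linearly in $x$, uniformly in $a$, and
\begin{align}
2\langle x-y,b(x,a)-b(y,a)\rangle+\|\sigma(x,a)-\sigma(y,a)\|^2&\le-2c|x-y|^2,\label{diss}\\
2\langle x,b(x,a)\rangle+\|\sigma(x,a)\|^2&\le C-c|x|^2.\label{lyap}
\end{align}
Here \eqref{lyap} follows from \eqref{diss} with $y=0$ and Young's inequality. For $a\in\mathcal U\times\mathcal V$ and $\xi\in L^2(\mathcal F_t;\R^n)$, let $X^{t,\xi,a}$ be the solution of the equation in \eqref{sde} that starts from $\xi$ at time $t$.

\begin{lemma}\label{lem:sde}
For all $s\ge t\ge0$, $a\in\mathcal U\times\mathcal V$ and $\xi,\xi'\in L^2(\mathcal F_t;\R^n)$, almost surely,
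\begin{align}
E_t|X_s^{t,\xi,a}-X_s^{t,\xi',a}|&\le e^{-c(s-t)}|\xi-\xi'|,\label{contr}\\
E_t|X_s^{t,\xi,a}|^2&\le C+|\xi|^2.\label{mom}
\end{align}
If moreover $s\le t+1$, $q\ge1$ and $|x|\le R$, then
\begin{equation}\label{short}
E_t|X_s^{t,x,a}-x|^q\le C_{q,R}\,(s-t)^{q/2}.
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{diss}, $e^{2cs}|X_s^{t,\xi,a}-X_s^{t,\xi',a}|^2$ is a supermartingale. Together with Jensen's inequality, this gives \eqref{contr}. It\^o's formula for $e^{cs}|X^{t,\xi,a}_s|^2$ and \eqref{lyap} give \eqref{mom}. Finally, \eqref{short} is the usual consequence of linear growth and the Burkholder-Davis-Gundy and Gronwall inequalities, applied conditionally on $\mathcal F_t$.
\end{proof}

\begin{definition}
A strategy of Player 2 is a map $\beta:\mathcal U\to\mathcal V$ such that, for every $t\ge0$, $u=u'$ on $[0,t]$ implies $\beta(u)=\beta(u')$ on $[0,t]$. It is called delayed if there is $h>0$ such that, for every integer $k\ge0$, $u=u'$ on $[0,kh]$ implies $\beta(u)=\beta(u')$ on $[0,(k+1)h]$. The same terms apply to maps $\alpha:\mathcal V\to\mathcal U$ for Player 1. We write $\mathcal A$ and $\mathcal B$ for the sets of all strategies, delayed or not, of Players 1 and 2.
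\end{definition}

A delayed strategy can be played against any strategy. This is a standard observation (compare Buckdahn, Cardaliaguet, Rainer \cite{BCR}).

\begin{lemma}\label{lem:delay}
If one of $\alpha\in\mathcal A$, $\beta\in\mathcal B$ is delayed, there is $(u,v)\in\mathcal U\times\mathcal V$ with $u=\alpha(v)$ and $v=\beta(u)$.
\end{lemma}

\begin{proof}
The map $\Phi=\beta\circ\alpha$ sends controls that agree on $[0,kh]$ to controls that agree on $[0,(k+1)h]$. Take any $v^0\in\mathcal V$ and put $v^{k+1}=\Phi(v^k)$. By induction, $v^{k+1}=v^k$ on $[0,kh]$. Hence there is $v\in\mathcal V$ with $v=v^k$ on $[0,kh]$ for every $k$. Then $\Phi(v)=v^{k+1}=v$ on $[0,(k+1)h]$ for every $k$, and we take $u=\alpha(v)$.
\end{proof}

As in \cite{LLLZ}, the upper and lower ergodic values are
\begin{equation}\label{values}
\begin{aligned}
\rho^+(x)&=\sup_{\beta\in\mathcal B}\inf_{u\in\mathcal U}\limsup_{T\to\infty}J(T,x,u,\beta(u)),\\
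\rho^-(x)&=\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal V}\liminf_{T\to\infty}J(T,x,\alpha(v),v),
\end{aligned}
\end{equation}
and the game \emph{has a value} if both functions equal the same constant. For $p\in\R^n$ and a symmetric $n\times n$ matrix $A$, let
\begin{gather*}
H(x,p,A,u,v)=\tfrac12\tr\big(\sigma\sigma^*(x,u,v)A\big)+\langle b(x,u,v),p\rangle+f(x,u,v),\\
H^+=\inf_{u\in U}\sup_{v\in V}H,\qquad H^-=\sup_{v\in V}\inf_{u\in U}H .
\end{gather*}
The functions $H^\pm$ are continuous, because $H$ is continuous and $U\times V$ is compact. The upper ($+$) and lower ($-$) ergodic HJBI equations, with unknown $(\rho,w)\in\R\times C(\R^n)$, are
\begin{equation}\label{pde}
\rho=H^\pm(x,Dw(x),D^2w(x)),\qquad x\in\R^n .
\end{equation}
For smooth $\varphi$ we abbreviate $H(x,D\varphi(x),D^2\varphi(x),a)$ to $H[\varphi](x,a)$, and define $H^\pm[\varphi](x)$ likewise.

\section{The existence of viscosity solutions via a one-step operator}

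In this section one of the two signs in \eqref{pde} is fixed. Let $C_b^3(\R^n)$ be the set of $C^3$ functions with bounded derivatives of orders one to three.

\begin{definition}
A pair $(\rho,w)\in\R\times C(\R^n)$ is a viscosity subsolution of \eqref{pde} if $\rho\le H^\pm[\varphi](x)$ for every $\varphi\in C_b^3(\R^n)$ and every local maximum point $x$ of $w-\varphi$. It is a supersolution if the reverse inequality holds at local minimum points, and a solution if it is both. We call the pair Lipschitz if $w$ is Lipschitz.
\end{definition}

We first compare the constants. Recall that the closed jet $\bar J^{2,+}w(x)$ of a continuous function $w$ consists of the limits of $(D\varphi_k(x_k),D^2\varphi_k(x_k))$, where $\varphi_k\in C^2$, $x_k\to x$, and $x_k$ is a local maximum point of $w-\varphi_k$. Also $\bar J^{2,-}w=-\bar J^{2,+}(-w)$. One may take $\varphi_k\in C^3_b(\R^n)$: replace it by its second order Taylor polynomial at $x_k$ plus $|\cdot-x_k|^2/k$, cut off away from $x_k$. By continuity of $H^\pm$, the viscosity inequalities therefore extend to closed jets. We use the following form of \cite[Theorem 3.2]{CIL}.

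\medskip
\noindent\textbf{Crandall-Ishii lemma.} \emph{Let $g_1,g_2\in C(\R^n)$ and $\varepsilon>0$. Suppose that $(x,y)$ maximizes $g_1(x)-g_2(y)-|x-y|^2/(2\varepsilon)$, and put $p=(x-y)/\varepsilon$. Then there are symmetric matrices $M,N$ with $(p,M)\in\bar J^{2,+}g_1(x)$, $(p,N)\in\bar J^{2,-}g_2(y)$ and}
\begin{equation}\label{CI}
\langle M\zeta,\zeta\rangle-\langle N\eta,\eta\rangle\le\frac3\varepsilon|\zeta-\eta|^2,\qquad \zeta,\eta\in\R^n .
\end{equation}

\begin{lemma}\label{lem:comp}
If $(\rho_1,w_1)$ is a Lipschitz subsolution and $(\rho_2,w_2)$ is a Lipschitz supersolution of \eqref{pde}, then $\rho_1\le\rho_2$.
\end{lemma}

\begin{proof}
We double the variables in the usual way. Since $w_1$ and $w_2$ grow at most linearly,
\[
w_1(x)-\frac\varepsilon2|x|^2-w_2(y)-\frac{|x-y|^2}{2\varepsilon}
\]
has a maximum point $(x,y)$. Comparison with the point $(x,x)$ gives $|x-y|\le2\ell\varepsilon$, where $\ell$ is the Lipschitz constant of $w_2$. Apply the Crandall-Ishii lemma to $g_1=w_1-\frac\varepsilon2|\cdot|^2$ and $g_2=w_2$, and use \eqref{CI} on the columns of $\sigma(x,a)$ and $\sigma(y,a)$. We get
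\begin{align*}
\rho_1-\rho_2&\le\sup_{a\in U\times V}\big\{H(x,p+\varepsilon x,M+\varepsilon I,a)-H(y,p,N,a)\big\}\\
&\le\Big(\frac32C_\sigma^2+C_b\Big)\frac{|x-y|^2}{\varepsilon}+C_f|x-y|
+\frac\varepsilon2\sup_{a}\big\{2\langle x,b(x,a)\rangle+\|\sigma(x,a)\|^2\big\}.
\end{align*}
By \eqref{lyap}, the right side is at most $C_\ell\,\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

We now introduce the one-step operator. Let $\Gamma^-$ be the set of constant maps $U\to V$, and $\Gamma^+$ the set of all Borel maps $U\to V$. Then
\begin{equation}\label{gamma}
H^\pm(x,p,A)=\sup_{\gamma\in\Gamma^\pm}\inf_{u\in U}H(x,p,A,u,\gamma(u)).
\end{equation}
For $H^-$ this is the definition. For $H^+$, uniform continuity lets us split $U$ into finitely many Borel sets, on each of which a single $v$ maximizes $H(x,p,A,u,\cdot)$ up to a prescribed error.

For $h\in(0,1]$ and a continuous function $\phi$ of polynomial growth, define
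\begin{align}
G_h^{t,a}\phi(x)&=E_t\Big[\int_t^{t+h}f(X_s^{t,x,a},a_s)\,ds+\phi(X_{t+h}^{t,x,a})\Big],\label{G}\\
S_h\phi(x)&=\sup_{\gamma\in\Gamma^\pm}\ \inf_{t\ge0,\ u\in\mathcal U}\ \essinf_{\omega\in\Omega}\ G_h^{t,(u,\gamma(u))}\phi(x).\label{S}
\end{align}
Here $\gamma(u)$ is the control $s\mapsto\gamma(u_s)$, and $\essinf_\omega Z$ is the largest \emph{constant} that bounds the random variable $Z$ from below almost surely. By \eqref{short}, $S_h\phi(x)$ is a finite real number. The operator $S_h$ preserves order and commutes with the addition of constants. When $\phi$ is Lipschitz, we also use \eqref{G} with $\xi\in L^2(\mathcal F_t;\R^n)$ in place of $x$.

\begin{remark}
Because of the infima over $t$ and $\omega$, a map $\gamma$ that is nearly optimal in \eqref{S} works at every starting time and after almost every past. This is why no Markov property will be needed. The extra infima cost nothing, since the bounds of Lemma \ref{lem:sde} are uniform in $t$ and $\omega$.
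\end{remark}

\begin{lemma}\label{lem:S}
{\rm(i)} If $\phi$ is $L$-Lipschitz, then
\begin{equation}\label{lip}
|G_h^{t,a}\phi(\xi)-G_h^{t,a}\phi(\xi')|\le L|\xi-\xi'|\quad\text{a.s.}
\end{equation}
for all $t,a,\xi,\xi'$. In particular, $S_h\phi$ is $L$-Lipschitz.

\noindent{\rm(ii)} If $\psi\in C^3(\R^n)$ and its derivatives have polynomial growth, then
\[
\big|S_h\psi(x)-\psi(x)-hH^\pm[\psi](x)\big|\le C_{\psi,R}\,h^{3/2},\qquad |x|\le R .
\]
\end{lemma}

\begin{proof}
(i) By \eqref{contr} and the choice $L=C_f/c$, the left side of \eqref{lip} is at most
\[
\Big(C_f\frac{1-e^{-ch}}{c}+Le^{-ch}\Big)|\xi-\xi'|=L|\xi-\xi'| .
\]

(ii) The function $H[\psi](\cdot,a)$ is locally Lipschitz and of polynomial growth, uniformly in $a$. So there is $q\ge1$ such that
\[
|H[\psi](y,a)-H[\psi](x,a)|\le C_{\psi,R}\big(|y-x|+|y-x|^q\big),\qquad |x|\le R,\ y\in\R^n .
\]
It\^o's formula and \eqref{short} now give
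\[
G_h^{t,a}\psi(x)-\psi(x)=E_t\int_t^{t+h}H[\psi](X_s^{t,x,a},a_s)\,ds=E_t\int_t^{t+h}H[\psi](x,a_s)\,ds+\Delta,
\]
where $|\Delta|\le C_{\psi,R}h^{3/2}$ a.s. For $a=(u,\gamma(u))$, the last conditional expectation is at least $h\inf_{u'\in U}H[\psi](x,u',\gamma(u'))$, and deterministic constant controls come arbitrarily close to this bound. Take the supremum over $\gamma$ and use \eqref{gamma}.
\end{proof}

Let $\mathcal K$ be the set of $L$-Lipschitz functions on $\R^n$ that vanish at $0$.

\begin{proposition}\label{prop:eigen}
For every $h\in(0,1]$ there are $\rho_h\in\R$ and $w_h\in\mathcal K$ such that
\begin{equation}\label{eigen}
S_hw_h=w_h+h\rho_h .
\end{equation}
\end{proposition}

\begin{proof}
Consider the Banach space of continuous functions for which $\|\phi\|_*=\sup_x|\phi(x)|/(1+|x|^2)$ is finite. Its convex subset $\mathcal K$ is compact, by the Arzel\`a-Ascoli theorem and the bound $|\phi(x)|\le L|x|$. By Lemma \ref{lem:S}(i), the map $\phi\mapsto S_h\phi-S_h\phi(0)$ sends $\mathcal K$ into itself. It is continuous, because \eqref{mom} gives $\|S_h\phi-S_h\phi'\|_*\le C\|\phi-\phi'\|_*$. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Call it $w_h$, and put $\rho_h=S_hw_h(0)/h$.
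\end{proof}

We fix one such pair for each $h$.

\begin{theorem}\label{th:pde}
Assume {\rm(H1)-(H3)}. There is exactly one number $\lambda^\pm$ for which \eqref{pde} has a Lipschitz viscosity solution $(\lambda^\pm,w)$, and $w$ can be taken in $\mathcal K$. Moreover, $|\rho_h|\le C$ for all $h\in(0,1]$, and $\rho_h\to\lambda^\pm$ as $h\to0$.
\end{theorem}

\begin{proof}
Let $\psi$ be as in Lemma \ref{lem:S}(ii), and suppose that $w_h-\psi$ has a global maximum at $z$, with $|z|\le R$. Applying $S_h$ to $w_h\le\psi+w_h(z)-\psi(z)$ and evaluating at $z$, we obtain
\begin{equation}\label{touch}
\rho_h\le\frac{S_h\psi(z)-\psi(z)}{h}\le H^\pm[\psi](z)+C_{\psi,R}\sqrt h .
\end{equation}
At a global minimum we get in the same way $\rho_h\ge H^\pm[\psi](z)-C_{\psi,R}\sqrt h$. The maximum of $w_h-|\cdot|^2$ and the minimum of $w_h+|\cdot|^2$ are attained in $\{|z|\le L\}$. Hence $|\rho_h|\le C$.

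Every sequence $h\to0$ therefore has a subsequence along which $\rho_h\to\rho$ and $w_h\to w\in\mathcal K$ locally uniformly. We claim that $(\rho,w)$ solves \eqref{pde}. Let $\varphi\in C_b^3(\R^n)$, and let $x$ be a local maximum point of $w-\varphi$. Put $\psi=\varphi+\kappa|\cdot-x|^4$. As $w-\varphi$ is Lipschitz, for large $\kappa$ the point $x$ is the only global maximum point of $w-\psi$. As the functions $w_h-\varphi$ are uniformly Lipschitz, $w_h-\psi$ attains its global maximum at points $z_h$ that stay bounded. Every limit point of $z_h$ maximizes $w-\psi$, so $z_h\to x$. Now \eqref{touch} yields
\[
\rho\le H^\pm[\psi](x)=H^\pm[\varphi](x).
\]
At a local minimum point, the function $\varphi-\kappa|\cdot-x|^4$ gives the reverse inequality. This proves the claim.

By Lemma \ref{lem:comp}, all Lipschitz solutions share one constant $\lambda^\pm$. It is thus the only limit point of $\rho_h$ as $h\to0$.
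\end{proof}

\section{The existence of the value of the game}

We first turn \eqref{eigen} into strategies that work for all horizons at once.

\begin{proposition}\label{prop:strat}
Assume {\rm(H1)-(H3)}, and let $x\in\R^n$ and $\varepsilon>0$. There are $\beta^+,\beta^-\in\mathcal B$ and $\alpha^+,\alpha^-\in\mathcal A$, with $\beta^-$ and $\alpha^+$ delayed, such that for all $T>0$, $u\in\mathcal U$ and $v\in\mathcal V$,
\begin{align}
J(T,x,u,\beta^\pm(u))&\ge\lambda^\pm-\varepsilon-C(1+|x|)/T,\label{beta}\\
J(T,x,\alpha^\pm(v),v)&\le\lambda^\pm+\varepsilon+C(1+|x|)/T.\label{alpha}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We construct $\beta=\beta^\pm$ for a fixed sign. By Theorem \ref{th:pde}, we can choose $h\in(0,1]$ such that
\[
r:=\rho_h-(2L+1)h\ge\lambda^\pm-\varepsilon .
\]
Partition $\R^n$ into countably many half-open cubes $Q_j$ of diameter $h^2$, and pick $x_j\in Q_j$. By \eqref{S} and \eqref{eigen}, there are $\gamma_j\in\Gamma^\pm$ such that, for all $t\ge0$ and $u\in\mathcal U$,
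\begin{equation}\label{choice}
G_h^{t,(u,\gamma_j(u))}w_h(x_j)\ge w_h(x_j)+h\rho_h-h^2\quad\text{a.s.}
\end{equation}
Given $u\in\mathcal U$, define the control $\beta(u)$ and the solution $X$ of \eqref{sde} successively on the intervals of the time grid by
\[
\beta(u)_s=\gamma_j(u_s)\quad\text{for } s\in[kh,(k+1)h),\quad\text{on }\{X_{kh}\in Q_j\}.
\]
Then $\beta(u)\in\mathcal V$. If $u=u'$ on $[0,t]$, induction on $k$ shows that the two states agree at every grid time $kh\le t$, so the same $\gamma_j$ is used on $[kh,(k+1)h)$. Thus $\beta\in\mathcal B$. For the sign $-$ the maps $\gamma_j$ are constant, and so $\beta^-$ is delayed.

\smallskip
\noindent\textbf{Step 2.} We prove \eqref{beta}. Let $t=kh$, $a=(u,\beta(u))$ and $a^j=(u,\gamma_j(u))$. On the event $\{X_t\in Q_j\}\in\mathcal F_t$ we have $a=a^j$ on $[t,t+h)$, hence $X=X^{t,X_t,a^j}$ on $[t,t+h]$ by pathwise uniqueness. On this event, \eqref{lip} and \eqref{choice} give
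\begin{align*}
E_t\Big[\int_t^{t+h}f(X_s,a_s)\,ds+w_h(X_{t+h})\Big]&=G_h^{t,a^j}w_h(X_t)\\
&\ge w_h(x_j)+h\rho_h-(L+1)h^2\ \ge\ w_h(X_t)+hr .
\end{align*}
These countably many events cover $\Omega$. Taking expectations and summing over $0\le k<m:=\lfloor T/h\rfloor$, we find
\[
E\int_0^{mh}f(X_s,a_s)\,ds\ge mhr+w_h(x)-E\,w_h(X_{mh}).
\]
We have $|r|\le C$, $|w_h(y)|\le L|y|$ and $0\le T-mh\le1$. Also $f$ grows at most linearly, and $E|X_s|\le C(1+|x|)$ for all $s$ by \eqref{mom}. Hence $TJ(T,x,u,\beta(u))\ge Tr-C(1+|x|)$, which gives \eqref{beta}.

\smallskip
\noindent\textbf{Step 3.} Replace $f$ by $-f$ and let Player 1 be the maximizer. The new game satisfies (H1)-(H3), and its Hamiltonians are
\[
\widetilde H^\mp(x,p,A)=-H^\pm(x,-p,-A).
\]
If $(\lambda^\pm,w)$ solves the equation for $H^\pm$, then $(-\lambda^\pm,-w)$ solves the equation for $\widetilde H^\mp$. So the constants of the new game are $\widetilde\lambda^\mp=-\lambda^\pm$. Steps 1 and 2, applied to it with the sign $\mp$, give $\alpha^\pm$ satisfying \eqref{alpha}, and $\alpha^+$ is delayed.
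\end{proof}

The upper and lower values can now be identified, without the Isaacs condition.

\begin{theorem}\label{th:values}
Assume {\rm(H1)-(H3)}. For every $x\in\R^n$,
\begin{align}
\sup_{\beta\in\mathcal B}\inf_{u\in\mathcal U}\liminf_{T\to\infty}J(T,x,u,\beta(u))
&=\sup_{\beta\in\mathcal B}\inf_{u\in\mathcal U}\limsup_{T\to\infty}J(T,x,u,\beta(u))=\lambda^+,\label{upper}\\
\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal V}\liminf_{T\to\infty}J(T,x,\alpha(v),v)
&=\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal V}\limsup_{T\to\infty}J(T,x,\alpha(v),v)=\lambda^-.\label{lower}
\end{align}
If $(\rho,w)$ is a Lipschitz viscosity subsolution (resp.\ supersolution) of the upper equation \eqref{pde}, then $\rho$ is at most (resp.\ at least) the quantities in \eqref{upper}. The same holds for the lower equation and \eqref{lower}.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and take the strategies of Proposition \ref{prop:strat}. The strategy $\beta^+$ shows that the first quantity in \eqref{upper} is at least $\lambda^+-\varepsilon$. Now let $\beta\in\mathcal B$ be arbitrary. Since $\alpha^+$ is delayed, Lemma \ref{lem:delay} gives controls with $u=\alpha^+(v)$ and $v=\beta(u)$. By \eqref{alpha},
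\[
\limsup_{T\to\infty}J(T,x,u,\beta(u))=\limsup_{T\to\infty}J(T,x,\alpha^+(v),v)\le\lambda^++\varepsilon .
\]
So the second quantity in \eqref{upper} is at most $\lambda^++\varepsilon$. The first does not exceed the second, and $\varepsilon$ is arbitrary, so \eqref{upper} follows.

In the same way, $\alpha^-$ shows that the second quantity in \eqref{lower} is at most $\lambda^-+\varepsilon$. Playing the delayed strategy $\beta^-$ against an arbitrary $\alpha\in\mathcal A$ shows that the first is at least $\lambda^--\varepsilon$. This proves \eqref{lower}. The assertions on sub- and supersolutions follow from Lemma \ref{lem:comp}, by comparing $(\rho,w)$ with the solution of Theorem \ref{th:pde}.
\end{proof}

\begin{theorem}\label{th:main}
Assume {\rm(H1)-(H3)} and the Isaacs condition $H^+=H^-$. Then the game has a value: for every $x\in\R^n$,
\[
\rho^+(x)=\rho^-(x)=\lambda^+=\lambda^- .
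\]
\end{theorem}

\begin{proof}
The two equations \eqref{pde} are the same, so $\lambda^+=\lambda^-$ by Theorem \ref{th:pde}. By Theorem \ref{th:values}, $\rho^\pm(x)=\lambda^\pm$.
\end{proof}

The same strategies also give the result on Abel means in \cite[Theorem 4.3]{LLLZ}.

\begin{corollary}
Under {\rm(H1)-(H3)}, Theorem \ref{th:values} remains true if $J(T,x,u,v)$ is replaced by
\[
J_\delta(x,u,v)=\delta\,E\Big[\int_0^\infty e^{-\delta s}f(X_s,u_s,v_s)\,ds\Big]
\]
and $T\to\infty$ is replaced by $\delta\downarrow0$.
\end{corollary}

\begin{proof}
By \eqref{mom} and Fubini's theorem, $J_\delta(x,u,v)=\int_0^\infty J(T,x,u,v)\,\delta^2Te^{-\delta T}dT$, and $\delta^2Te^{-\delta T}$ is a probability density on $(0,\infty)$. Integrating \eqref{beta} and \eqref{alpha} against it gives the same inequalities for $J_\delta$, with $\delta$ in place of $1/T$. The proof of Theorem \ref{th:values} then applies unchanged.
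\end{proof}

\end{document}
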